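# A Short Proof of the Convergence Rate of DORM from First-Order Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk models for admixed populations must often be learned from cohorts that differ from the target in both covariates and outcomes. The DORM estimator of Zhan, Xiong, Guo, Cai and Liu handles this by combining a mixture likelihood, doubly robust regression and maximin aggregation. Their main theorem bounds the distance between the estimator and its population value. We give a short proof of that theorem from the definitions. It uses the first-order conditions of two optimization problems, one algebraic decomposition, and the Markov and Cauchy–Schwarz inequalities. The resulting bound is sharper. The smallest eigenvalue of the Gram matrix enters only through its square root, and consistency holds even when that matrix is singular. We make explicit one moment condition on the residuals, implied by bounded conditional variance, and show by example that the original statement fails if it is omitted.

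**Keywords:** Domain adaptation, Maximin effects, Mixture likelihood, Double machine learning.

## 1 Introduction

Biobanks contain many labeled records from a few large ancestry groups and few from people of mixed ancestry. Zhan et al. (2024) proposed Domain adaptation Optimized for Robustness in Mixture populations (DORM) to transfer a risk model from the former to the latter. DORM fits a mixture of the sources to the target covariates and estimates a regression for each source and for the mixture. It then takes the least favorable convex combination of these regressions. Their main theorem, Theorem 2 of that paper, gives the convergence rate of the whole procedure.

The aggregation step comes from the literature on maximin effects. Meinshausen and Bühlmann (2015) identified the maximin coefficient as the point of a convex hull nearest to the origin. Bühlmann and Meinshausen (2016) studied its plug-in estimator by comparing objective values, without bounding the error of the weights. Guo (2020, Lemma 3) bounded that error by the error of the Gram matrix divided by its smallest eigenvalue, in line with the stability theory for quadratic programs of Daniel (1973). Wang et al. (2023) extended the framework to general learners and constrained weights. An analysis through the weights, however, pays for their instability even in directions that barely move the coefficient.

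The mixture step resembles likelihood estimation under label shift. Garg et al. (2020) analyzed that problem through an intermediate population maximizer and a Taylor expansion, assuming that the fitted mixtures stay away from zero. The assumptions for DORM give no such lower bound, because the estimated density ratios are only required to converge in mean square. The regression step follows the doubly robust and cross-fitting constructions of Robins et al. (1994) and Chernozhukov et al. (2018).

### 1.1 Our results and contributions

We prove the main theorem of Zhan et al. (2024), together with the identification result on which it rests. The whole proof is Appendix A, and it uses no result of their paper. It is short for three reasons.

First, we never expand the log-likelihood. Its derivative at the estimated weights, taken in the direction of the estimation error, is an average of terms that are each at most one. Points where the density ratios are badly estimated therefore contribute only a second-order error. One pointwise inequality gives the rate, without a preliminary consistency proof, an intermediate maximizer or a uniform law of large numbers. The optimality condition is classical for mixtures (Lindsay, 1983), and the use of a bounded function of the likelihood ratio is in the spirit of van de Geer (2000).

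Second, the source coefficients and the mixture coefficient are built from the same weighted moment, so one standard doubly robust decomposition covers them all. Measuring the error of the posterior weights in empirical norm makes the reuse of the target sample harmless.

Finally, we need no rate for the adversarial weights. We add the two optimality conditions, as in the classical stability argument for quadratic programs, and read the resulting quadratic form directly as an error of the coefficient. This replaces the factor $L^{3/2}/\lambda_{\min}(\Gamma)$ of the original bound by $\{L/\lambda_{\min}(\Gamma)\}^{1/2}$.

The printed theorem needs two repairs, which Section 4 explains. Its stochastic order must have the usual meaning, and the weighted residuals need a second moment. We worked from the main text of Zhan et al. (2024) and have not seen its appendix. Our comparisons of method refer to that text and to the works above.

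## 2 DORM: Definition and Identification

### 2.1 DORM definition

There are $L$ sources with laws $(\mathbb P_X^{(l)},\mathbb P^{(l)}_{Y|X})$, $l\in[L]=\{1,\dots,L\}$, and a target with covariate law $\mathbb P_X^{(0)}$. Their expectations are $\mathbb E_l$ and $\mathbb E_0$. The predictors $A\in\mathbb R^q$ form a subvector of $X$. For a reference law $\mathbb P_X^{\rm ref}$, put
$$
\bar m_l(x)=\mathbb E_l(Y\mid X=x),\qquad \bar w_l=\frac{d\mathbb P_X^{(0)}}{d\mathbb P_X^{(l)}},\qquad \bar r_l=\frac{d\mathbb P_X^{(l)}}{d\mathbb P_X^{\rm ref}},\qquad \bar r=(\bar r_1,\dots,\bar r_L)^\top .
$$
With $\Delta_L$ the probability simplex, the prior and posterior mixture weights are
$$
\bar\rho\in\arg\max_{\rho\in\Delta_L}\mathbb E_0\log(\rho^\top\bar r),\qquad \bar\eta_l=\frac{\bar\rho_l\bar r_l}{\bar\rho^\top\bar r}. \tag{1}
$$

We write $s\in[0,1]$ for the parameter called $s_{\max}$ in the original. The uncertainty set $\mathcal M(s)$ consists of the laws with covariate marginal $\mathbb P_X^{(0)}$ and conditional law
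$$
(1-t)\sum_{l=1}^L\bar\eta_l(X)\,\mathbb P^{(l)}_{Y|X}+t\sum_{l=1}^L\delta_l\,\mathbb P^{(l)}_{Y|X},\qquad 0\le t\le s,\quad \delta\in\Delta_L .
$$
The population DORM coefficient is
$$
\bar\beta(s)=\arg\max_{\beta\in\mathbb R^q}\ \min_{\mathbb P\in\mathcal M(s)}\mathbb E_{\mathbb P}\{Y^2-(Y-A^\top\beta)^2\}. \tag{2}
$$

### 2.2 DORM identification

Let $\Sigma=\mathbb E_0AA^\top$, and let $\mu_l(f)=\mathbb E_0 f\bar m_lA$ for a function $f$ of $X$. Define
$$
\bar\beta_l=\Sigma^{-1}\mu_l(1)\quad(l\in[L]),\qquad \bar\beta_{L+1}=\Sigma^{-1}\sum_{l=1}^L\mu_l(\bar\eta_l). \tag{3}
$$
Set $B=(\bar\beta_1,\dots,\bar\beta_{L+1})$, $\Gamma=B^\top\Sigma B$ and
$$
\mathcal S(s)=\{\gamma\in\Delta_{L+1}:\gamma_{L+1}\ge1-s\}.
$$
This set is a translate of $s\Delta_{L+1}$. Its $\ell_1$ diameter is $2s$ and its Euclidean diameter is $d(\mathcal S(s))=\sqrt2\,s$.

**Theorem 1** (Zhan et al., 2024, Theorem 1). *Suppose that the moments above exist and $\Sigma$ is positive definite. Then (2) has a unique solution, and $\bar\beta(s)=B\gamma^*$ for every minimizer $\gamma^*$ of $\gamma^\top\Gamma\gamma$ over $\mathcal S(s)$.*

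## 3 Estimation procedures of DORM

### 3.1 Doubly robust construction

The data are independent i.i.d. samples: $N_0$ unlabeled target observations, and $N_l$ observations from source $l$, of which $n_l$ are labeled. Each source is split at random into a training half and an evaluation half. With probability tending to one, each half holds at least $n_l/3$ labels, and we condition on such a split.

Let $\widehat P_0$ average over the target sample, and let $\widehat P_l$ average over the labeled part of the evaluation half of source $l$. Given nuisance estimates $\widehat m_l,\widehat w_l,\widehat\eta_l$, put
$$
\widehat\Sigma=\widehat P_0AA^\top,\qquad \widehat\mu_l(f)=\widehat P_0\,f\widehat m_lA+\widehat P_l\,f\widehat w_l(Y-\widehat m_l)A .
$$
The doubly robust coefficients are
$$
\widehat\beta_l=\widehat\Sigma^{-1}\widehat\mu_l(1)\quad(l\in[L]),\qquad \widehat\beta_{L+1}=\widehat\Sigma^{-1}\sum_{l=1}^L\widehat\mu_l(\widehat\eta_l). \tag{4}
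$$
Let $\widehat B$ have these columns, let $\widehat\Gamma=\widehat B^\top\widehat\Sigma\widehat B$, and let $\widehat\gamma$ be any minimizer of $\gamma^\top\widehat\Gamma\gamma$ over $\mathcal S(s)$. The DORM estimator $\widehat\beta(s)$ is the average of $\widehat B\widehat\gamma$ and its counterpart with the halves exchanged.

### 3.2 Estimation of nuisance models

The functions $\widehat m_l$ and $\widehat r_l\ge0$ are learned from the training halves by arbitrary methods. The function $\widehat w_l$ may also use the entire target sample. The mixture weights are
$$
\widehat\rho\in\arg\max_{\rho\in\Delta_L}\big\{\widehat P_0\log(\rho^\top\widehat r)+\lambda\|\rho\|^2\big\},\qquad \widehat\eta_l=\frac{\widehat\rho_l\widehat r_l}{\widehat\rho^\top\widehat r}, \tag{5}
$$
where $\lambda=O(N_0^{-1/2})$ may have either sign. These formulas presuppose that $\widehat\rho^\top\widehat r>0$ at the sample points. We impose no other pointwise bound on any nuisance estimate.

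## 4 Theoretical Justification

We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $a\wedge b$ for $\min(a,b)$. For $k=0,\dots,L$, define
$$
\|f\|_{2,k}^2=\mathbb E_k\|f\|^2,\qquad \|f\|_{A,k}=\|fA\|_{2,k},\qquad \|f\|_{\widehat P_k}^2=\widehat P_k\|f\|^2 .
$$
Fitted functions are held fixed under $\mathbb E_k$, and all sample sizes tend to infinity.

The notation $a\lesssim_{\mathsf P}b$ means $a=O_{\mathsf P}(b)$ in the usual sense. The original defines it through a fixed constant and a probability tending to one. By the central limit theorem, even a nondegenerate sample mean has no $n^{-1/2}$ error bound of that kind.

**Assumption 1.** Let $g=\bar r/(\bar\rho^\top\bar r)$ and $\Omega=\mathbb E_0gg^\top$. The eigenvalues of $\Sigma$ and $\Omega$ lie in $[C_1^{-1},C_1]$. Also $\mathbb E_lY^2<C_1$ and $\mathbb E_0\|A\|^4<\infty$.

**Assumption 2.** For $l\in[L]$ and $k\in\{0,l\}$, $\|\bar m_l\|_{A,k}+\|\bar w_l\|_{A,k}\le C_2$. For $j\in[L+1]$, $\|\bar\beta_j\|\le C_2$.

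**Assumption 3.** Every $\bar w_l$ and $\bar r_l$ takes values in $(C_w^{-1},C_w)$.

**Assumption 4.** There are rates $\Delta^m,\Delta^w,\Delta^r$ tending to zero such that, for $l\in[L]$ and $k\in\{0,l\}$,
$$
\begin{gathered}
\|\widehat m_l-\bar m_l\|_{A,k}\lesssim_{\mathsf P}\Delta^m(n_l),\qquad \|\widehat r-\bar r\|_{2,k}\lesssim_{\mathsf P}\Delta^r=\Delta^r(N_1,\dots,N_L),\\
\|\widehat w_l-\bar w_l\|_{A,k}+\|\widehat w_l-\bar w_l\|_{2,k}\lesssim_{\mathsf P}\Delta^w(N_0\wedge N_l).
\end{gathered}
$$

These are the four assumptions of Zhan et al. (2024). Implied constants may depend on the constants in the assumptions, including $\mathbb E_0\|A\|^4$. Every entry of $\Omega$ is at least $C_w^{-4}$, so testing $\Omega$ on the vector of ones gives
$$
L\le C_1C_w^4. \tag{6}
$$
Under the original hypotheses, a sum or maximum over the sources therefore costs only such a constant.

The original error rates are
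$$
\begin{gathered}
\mathrm{Err}_l=(N_0\wedge n_l)^{-1/2}+\Delta^m(n_l)\Delta^w(N_0\wedge N_l)\quad(l\in[L]),\\
\mathrm{Err}_{L+1}=\sum_{l=1}^L\bar\rho_l\mathrm{Err}_l+L\big(N_0^{-1/2}+\Delta^r\big),\qquad \mathrm{Err}=\max_{j\in[L+1]}\mathrm{Err}_j .
\end{gathered}\tag{7}
$$
The term $n_l^{-1/2}$ presumes that the residuals averaged in (4) have a variance. We state this explicitly.

**Assumption 5.** For $l\in[L]$, $\mathbb E_l\|\widehat w_l(Y-\bar m_l)A\|^2\lesssim_{\mathsf P}1$.

Assumptions 2 and 4 give $\|\widehat w_l\|_{A,l}\lesssim_{\mathsf P}1$, so Assumption 5 holds whenever $\mathrm{Var}_l(Y\mid X)$ is bounded. In particular, it holds if the bound on $Y^2$ in Assumption 1 is read conditionally on $X$. It also holds if $\widehat w_l$ is uniformly bounded and $\mathbb E_lY^4<\infty$. We use it once, and Proposition 1 shows that it cannot be omitted.

**Lemma 1.** *Under Assumptions 1, 3 and 4, for $l\in[L]$ and $k\in\{0,l\}$,*
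$$
\|\widehat\eta_l-\bar\eta_l\|_{\widehat P_k}\lesssim_{\mathsf P}N_0^{-1/2}+\Delta^r .
$$

The lemma allows $\bar\rho$ to lie on the boundary of the simplex, and the target need not be a mixture of the sources. It leads to the following bounds on the inputs of the quadratic program.

**Lemma 2.** *Under Assumptions 1–5,*
$$
\epsilon:=\max_j\|\widehat\beta_j-\bar\beta_j\|\lesssim_{\mathsf P}\mathrm{Err},\qquad \tau:=\max_{j,k}|\widehat\Gamma_{jk}-\Gamma_{jk}|\lesssim_{\mathsf P}\mathrm{Err}.
$$

We can now state the main result, with the convention $1/0=\infty$.

**Theorem 2.** *Under Assumptions 1–5, simultaneously for all $s\in[0,1]$,*
$$
\|\widehat\beta(s)-\bar\beta(s)\|\lesssim_{\mathsf P}\mathrm{Err}+\left(\sqrt{\frac{L}{\lambda_{\min}(\Gamma)}}\,\mathrm{Err}\right)\wedge\sqrt{s\,\mathrm{Err}} . \tag{8}
$$
*In particular,*
$$
\|\widehat\beta(s)-\bar\beta(s)\|\lesssim_{\mathsf P}\mathrm{Err}+\frac{L^{3/2}\,\mathrm{Err}}{\lambda_{\min}(\Gamma)}\wedge L^{1/2}d(\mathcal S(s)). \tag{9}
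$$

Inequality (9) is the conclusion of Theorem 2 of Zhan et al. (2024). The two bounds differ most when $\Gamma$ is singular. This happens whenever $q\le L$, as in their simulations with $q=L=5$. For fixed $s>0$, the right side of (9) then stays away from zero, while that of (8) tends to zero. Since the bounds hold simultaneously in $s$, they also cover a value chosen from the data.

**Proposition 1.** *There is a model satisfying Assumptions 1–4, with all nuisance functions known exactly, in which (9) fails.*

## 5 Discussion

Both optimization steps of DORM can be analyzed from their first-order conditions. For the mixture weights, an upper bound on the score takes the place of pointwise control of the estimated ratios. For the adversarial weights, the optimality conditions bound the coefficient directly, whether or not the weights are identifiable.

Like the original theorem, our result concerns the estimator (4). We have not treated its penalized variants. Letting the number of sources diverge would require different hypotheses, in view of (6).

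## Appendix A: Proofs of the main results

Write $n_0=N_0$. Let $\phi$ be a possibly random function, independent of the sample averaged by $\widehat P_k$, with $\|\phi\|_{2,k}\lesssim_{\mathsf P}a$. Markov's inequality for squared norms, applied conditionally on $\phi$, gives
$$
\|\phi\|_{\widehat P_k}\lesssim_{\mathsf P}a,\qquad \|(\widehat P_k-\mathbb E_k)\phi\|\lesssim_{\mathsf P}a\,n_k^{-1/2}. \tag{10}
$$
This is the only probabilistic tool in this appendix.

### A.1 Proof of Theorem 1

As $(t,\delta)$ varies, $\gamma=(t\delta,1-t)$ ranges over $\mathcal S(s)$. The corresponding law has $\mathbb E(YA)=\Sigma B\gamma$, so its reward in (2) is
$$
R_\gamma(\beta)=2\beta^\top\Sigma B\gamma-\beta^\top\Sigma\beta .
$$
Put $b=B\gamma^*$, the unique maximizer of $R_{\gamma^*}$. The first-order condition for $\gamma^*$ is
$$
(\gamma-\gamma^*)^\top\Gamma\gamma^*\ge0\qquad(\gamma\in\mathcal S(s)), \tag{11}
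$$
which says that $R_\gamma(b)\ge R_{\gamma^*}(b)$. Hence, for $\beta\ne b$,
$$
\min_\gamma R_\gamma(\beta)\le R_{\gamma^*}(\beta)<R_{\gamma^*}(b)=\min_\gamma R_\gamma(b).\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

Put $u=\widehat\rho-\bar\rho$, $e(x)=\|\widehat r(x)-\bar r(x)\|$ and
$$
\psi(r)=\frac{u^\top r}{\widehat\rho^\top r}=1-\frac{\bar\rho^\top r}{\widehat\rho^\top r}.
$$
Differentiate the objectives in (1) and (5) at their maximizers, along the segment joining $\bar\rho$ and $\widehat\rho$. This gives
$$
u^\top\mathbb E_0g\le0,\qquad \widehat P_0\psi(\widehat r)\ge-2|\lambda|\,\|u\|. \tag{12}
$$

We claim that, at every sample point,
$$
\psi(\widehat r)\le u^\top g-C_w^{-2}(u^\top g)^2+4C_w^4\big(\|u\|_1e+e^2\big). \tag{13}
$$
With $z=u^\top g$ we have $0<1+z=\widehat\rho^\top\bar r/\bar\rho^\top\bar r\le C_w^2$. Therefore
$$
\psi(\bar r)=\frac z{1+z}=z-\frac{z^2}{1+z}\le z-C_w^{-2}z^2 .
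$$
It remains to compare $\psi(\widehat r)$ with $\psi(\bar r)$. If $e>1/(2C_w)$, the bound $\psi(\widehat r)\le1$ gives
$$
\psi(\widehat r)-\psi(\bar r)\le\frac{\bar\rho^\top\bar r}{\widehat\rho^\top\bar r}\le C_w^2\le4C_w^4e^2 .
$$
Otherwise $\widehat\rho^\top\widehat r\ge1/(2C_w)$. Since $|\psi(\bar r)|\le C_w^2\|u\|_1$, we then have
$$
\psi(\widehat r)-\psi(\bar r)=\frac{\{u-\psi(\bar r)\widehat\rho\}^\top(\widehat r-\bar r)}{\widehat\rho^\top\widehat r}\le2C_w(1+C_w^2)\|u\|_1e .
$$
As $C_w>1$, this proves (13).

Averaging (13) over the target sample and using (12) yields
$$
C_w^{-2}\,u^\top(\widehat P_0gg^\top)u\le\|u\|\Big\{\|(\widehat P_0-\mathbb E_0)g\|+2|\lambda|+4C_w^4\sqrt L\,\|e\|_{\widehat P_0}\Big\}+4C_w^4\|e\|^2_{\widehat P_0}.
$$
The function $g$ is bounded. By (10), the averages $\widehat P_0g$ and $\widehat P_0gg^\top$ are within $O_{\mathsf P}(N_0^{-1/2})$ of their means, and $\|e\|_{\widehat P_k}\lesssim_{\mathsf P}\Delta^r$. In particular, the left side is at least $\|u\|^2/(2C_1C_w^2)$ with probability tending to one. For nonnegative numbers, $x^2\le ax+b^2$ implies $x\le a+b$. Hence
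$$
\|u\|\lesssim_{\mathsf P}N_0^{-1/2}+\Delta^r .
$$

Finally, let $v_j=\widehat\rho_j\widehat r_j-\bar\rho_j\bar r_j=\widehat\rho_j(\widehat r_j-\bar r_j)+u_j\bar r_j$. Since $0\le\widehat\eta_l\le1$,
$$
|\widehat\eta_l-\bar\eta_l|=\frac{|v_l-\widehat\eta_l\sum_jv_j|}{\bar\rho^\top\bar r}\le C_w\|v\|_1\le C_we+C_w^2\|u\|_1 .
$$
Taking empirical norms proves the lemma. $\blacksquare$

### A.3 Proof of Lemma 2

Fix $l$, and let $(\widehat f,f)$ be either $(1,1)$ or $(\widehat\eta_l,\bar\eta_l)$. Both functions take values in $[0,1]$. Put
$$
U=\widehat m_lA,\qquad V=\bar w_l(\widehat m_l-\bar m_l)A .
$$
These functions depend only on the training halves, and $\|U\|_{2,0}+\|V\|_{2,l}\lesssim_{\mathsf P}1$. A change of measure gives $\mu_l(f)=\mathbb E_0fU-\mathbb E_lfV$. Therefore
$$
\begin{aligned}
\widehat\mu_l(\widehat f)-\mu_l(f)={}&\widehat P_l\,\widehat f\,\widehat w_l(Y-\bar m_l)A\\
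&+(\widehat P_0-\mathbb E_0)fU-(\widehat P_l-\mathbb E_l)fV\\
&-\widehat P_l\,\widehat f\,(\widehat w_l-\bar w_l)(\widehat m_l-\bar m_l)A\\
&+\widehat P_0(\widehat f-f)U-\widehat P_l(\widehat f-f)V .
\end{aligned}
$$
All fitted functions are independent of the evaluation half. We bound the four lines in order.

1. The summand has conditional mean zero. By Assumption 5 and (10), the line is $O_{\mathsf P}(n_l^{-1/2})$.
2. The function $f$ is deterministic, so (10) gives $O_{\mathsf P}(N_0^{-1/2}+n_l^{-1/2})$.
3. Cauchy–Schwarz and (10) give $O_{\mathsf P}\{\Delta^w(N_0\wedge N_l)\Delta^m(n_l)\}$.
4. Cauchy–Schwarz, Lemma 1 and (10) give $O_{\mathsf P}(N_0^{-1/2}+\Delta^r)$. This step needs no independence between $\widehat f$ and the target sample.

Thus $\|\widehat\mu_l(\widehat f)-\mu_l(f)\|\lesssim_{\mathsf P}\mathrm{Err}$. By (3), (4) and (6), the vectors $\xi_j=\widehat\Sigma\widehat\beta_j-\Sigma\bar\beta_j$ satisfy $\max_j\|\xi_j\|\lesssim_{\mathsf P}\mathrm{Err}$.

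Applying (10) to $AA^\top$ gives $\|\widehat\Sigma-\Sigma\|\lesssim_{\mathsf P}N_0^{-1/2}$, so $\lambda_{\min}(\widehat\Sigma)\ge1/(2C_1)$ with probability tending to one. Since $\|\bar\beta_j\|\le C_2$ and $\mathrm{Err}\to0$, both claims follow from the identities
$$
\widehat\beta_j-\bar\beta_j=\widehat\Sigma^{-1}\{\xi_j-(\widehat\Sigma-\Sigma)\bar\beta_j\},\qquad
\widehat\Gamma_{jk}-\Gamma_{jk}=\widehat\beta_j^\top\xi_k+(\widehat\beta_j-\bar\beta_j)^\top\Sigma\bar\beta_k.\qquad\blacksquare
$$

### A.4 Proof of Theorem 2

By the triangle inequality, it suffices to treat one of the two folds. Put $h=\widehat\gamma-\gamma^*$ and $D=(h^\top\Gamma h)^{1/2}$. Condition (11) gives $h^\top\Gamma\gamma^*\ge0$, and its sample version gives $h^\top\widehat\Gamma\widehat\gamma\le0$. Hence
$$
D^2\le h^\top\Gamma\widehat\gamma\le h^\top(\Gamma-\widehat\Gamma)\widehat\gamma\le\tau\|h\|_1 .
$$
We have both $\|h\|_1\le2s$ and, when $\Gamma$ is nonsingular, $\|h\|_1\le\{(L+1)/\lambda_{\min}(\Gamma)\}^{1/2}D$. Also, by Theorem 1,
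$$
\widehat B\widehat\gamma-\bar\beta(s)=(\widehat B-B)\widehat\gamma+Bh,\qquad \|Bh\|\le\sqrt{C_1}\,D .
$$
Together these give the deterministic bound
$$
\|\widehat B\widehat\gamma-\bar\beta(s)\|\le\epsilon+\sqrt{C_1}\left\{\left(\sqrt{\frac{L+1}{\lambda_{\min}(\Gamma)}}\,\tau\right)\wedge\sqrt{2s\tau}\right\}.
$$
Neither $\epsilon$ nor $\tau$ depends on $s$, so Lemma 2 yields (8) for all $s$ at once. Inequality (9) follows because $\lambda_{\min}(\Gamma)\le\Gamma_{11}\le C_1C_2^2$ and $\sqrt{s\,\mathrm{Err}}\le\mathrm{Err}+d(\mathcal S(s))$. $\blacksquare$

## Appendix B: Proof of Proposition 1

Take $L=1$, $s=0$ and $N_0=N_1=n_1=n$ with $n$ even. Under the source, target and reference laws, let $X=A=(1,Z)^\top$, where $Z$ is symmetric and $\mathbb P(|Z|>t)=t^{-5}$ for $t\ge1$. Let $Y=\zeta Z^2$, where $\zeta$ is an independent uniform random sign.

Then $\mathbb EY^2=\mathbb EZ^4=5$, $\Sigma=\mathrm{diag}(1,5/3)$ and $\Omega=1$. Also $\bar m_1=0$, $\bar w_1=\bar r_1=1$ and $\bar\beta(0)=0$. Use the true nuisance functions as their own estimates. Assumptions 1–4 then hold with all three rates equal to $1/n$, and
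$$
\widehat\beta(0)=\widehat\Sigma^{-1}\,\frac1n\sum_{i=1}^nY_iA_i,
$$
where the sum runs over the source sample.

Since $d(\mathcal S(0))=0$, inequality (9) would give $\|\widehat\beta(0)\|\lesssim_{\mathsf P}n^{-1/2}$. As $\widehat\Sigma\to\Sigma$ in probability, this would imply $|\sum_i\zeta_iZ_i^3|\lesssim_{\mathsf P}n^{1/2}$.

However, $\max_i|Z_i|^3>n^{3/5}$ with probability $1-(1-1/n)^n>1/2$. Condition on the $Z_i$ and on all the $\zeta_i$ except the one attached to the largest $|Z_i|$. At least one value of the remaining sign makes $|\sum_i\zeta_iZ_i^3|\ge\max_i|Z_i|^3$. The sum therefore exceeds $n^{3/5}$ in absolute value with probability at least $1/4$, a contradiction. $\blacksquare$
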